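# Sharp Gibbs Bounds for Stochastic Lie-Bracket Optimization on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the long-run law of the stochastic Lie-bracket algorithm of Abdelgalil, Krstic and Poveda, which minimizes a function on a compact manifold from its values alone. Let $\varepsilon$ be the dither period and $\kappa$ the inverse temperature. We prove that, whenever $\varepsilon\kappa$ is below a constant, the algorithm has a unique invariant measure, whose density relative to the Gibbs measure lies between $e^{-C\varepsilon\kappa^2}$ and $e^{C\varepsilon\kappa^2}$. The constant $C$ is independent of $\kappa$. The objective is any smooth function, possibly with degenerate critical points and infinitely many wells. We also prove exponential convergence in total variation. Consequently, $\varepsilon\kappa^2\to0$ suffices for sampling and $\varepsilon\kappa\to0$ suffices for global optimization at low temperature. An example shows that neither condition can be weakened in general.

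**Index Terms—** Extremum seeking, invariant measures, optimization on manifolds.

## I. INTRODUCTION

Extremum seeking minimizes an unknown function by probing it. In Lie-bracket designs, fast dithers produce an averaged gradient flow [2], [3], which can stall at local minima. Adding noise leads instead to Langevin dynamics [4], whose Gibbs measure $\mu_\kappa$ favors global minima when the inverse temperature $\kappa$ is large. For objectives with several wells, however, the relaxation time grows exponentially in $\kappa$ [5]. Small errors in the approximation of the diffusion therefore have a very long time to accumulate.

Abdelgalil, Krstic and Poveda [1] recently introduced the *stochastic Lie-bracket approximation* (SLBA), a random ODE on a compact manifold with dither period $\varepsilon$. Their main result [1, Thm. 3] fixes $\kappa$ and $\delta>0$. It shows that, for small enough $\varepsilon$, the law of the sampled state eventually stays within $\delta$ of $\mu_\kappa$ in the bounded-Lipschitz distance. It gives no rate, does not assert uniqueness of the invariant measure, and does not say how $\varepsilon$ must scale with $\kappa$. The proof compares trajectories over a full relaxation time, as does the recent analysis of Euclidean zeroth-order descent in [6].

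In this paper we determine the scaling. For every smooth objective and small $\varepsilon\kappa$, the invariant measure $\nu$ is unique and
$$e^{-C\varepsilon\kappa^2}\mu_\kappa\le\nu\le e^{C\varepsilon\kappa^2}\mu_\kappa .$$
The order $\varepsilon\kappa^2$ is optimal. By comparison, the first-order error bounds for SDE schemes in [7], [8], and on manifolds in [9], concern smooth test functions, with constants that come from the Kolmogorov or Poisson equation. The nonconvex guarantees of [10] restrict the step size in terms of the spectral gap. Our bound controls the relative error of every event and involves no spectral gap. Its closest analogue is O'Cinneide's entrywise perturbation theorem for finite chains [11], whose constant grows with the number of states.

The proof bounds the range of $\log(d\nu/d\mu_\kappa)$ by counting its level bands, and it adapts several known tools. The energy estimate is a localized, discrete form of those in [12]. Lemma 2 is a variant of the Yomdin–Gromov parametrization [13], [14]; covers with logarithmically many charts appear in [15]. Lemma 4 combines the path method of [5] with the counting of deep wells by polynomial approximation, as in topological persistence [16]. We also use De Giorgi's iteration, Bobkov's isoperimetric inequality [17], and Nash inequalities for Markov chains [18].

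## II. NOTATION AND PRELIMINARIES

Throughout, $\mathcal M$ is a compact connected Riemannian manifold of dimension $n$ without boundary, with distance $d$, balls $B(x,r)$ and volume $dx$. We write $\|\cdot\|_{\rm TV}$ and $d_{\rm BL}$ for the total variation and bounded-Lipschitz distances, and $\psi_\#\eta$ for an image measure.

We fix an arbitrary $\kappa_0>0$ and assume $\kappa\ge\kappa_0$. Positive constants $c,C$ may change from line to line. They depend only on $\mathcal M$, $\kappa_0$, the actuation fields, and a bound on the $C^{16n}$ norm of the potential. They never depend on $\varepsilon$ or $\kappa$.

A semialgebraic set or map has *bounded complexity* if the number and degrees of its defining polynomials are bounded. First-order definitions, $C^1$ cell decomposition and definable choice preserve this property. Such sets have boundedly many components, all path connected. Such functions of one variable have boundedly many monotone pieces [19].

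Let $H(p):=-p\log p-(1-p)\log(1-p)$. If $\eta$ is a log-concave probability measure supported in a ball of diameter $D$, every Borel set $A$ has boundary measure at least $H(\eta(A))/D$ [17]. Hence, for log-concave $\eta$ on $(0,1)^n$ and Lipschitz $F$, the coarea inequality gives
$$\int_{\mathbb R}H\big(\eta(F>s)\big)\,ds\le\sqrt n\int|\nabla F|\,d\eta. \tag{1}$$

## III. PROBLEM FORMULATION AND THE SLBA ALGORITHM

We recall the setting of [1]. Let $\phi\in C^\infty(\mathcal M)$ have minimum value $\phi_\star$. Let $f_1,\dots,f_m$ be smooth vector fields spanning every tangent space, and give $\mathcal M$ the metric with co-metric $\sum_if_i\otimes f_i$. Set
$$g_{i1}:=\cos(\phi)f_i,\qquad g_{i2}:=-\sin(\phi)f_i,\qquad f_0:=-\tfrac12\sum_i\nabla_{f_i}f_i .$$
With $a_\kappa:=(1+\sqrt{2\pi^2\kappa+1})/(2\pi)$, the dither profiles are
$$U^1(s):=s+a_\kappa\sin2\pi s,\qquad U^2(s):=s+a_\kappa(1-\cos2\pi s).$$
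Let $\xi_{kij}$ be independent standard Gaussians, namely the Wiener increments divided by $\sqrt\varepsilon$. Put $U_{kij}:=U^j$ if $\xi_{ki1}\xi_{ki2}\ge0$, and $U_{kij}:=U^{3-j}$ otherwise. For $t\in[k\varepsilon,(k+1)\varepsilon)$, the algorithm is
$$\dot x=\frac1\kappa f_0(x)+\frac1{\sqrt{\varepsilon\kappa}}\sum_{i=1}^m\sum_{j=1}^2\xi_{kij}\,U_{kij}'(t/\varepsilon-k)\,g_{ij}(x). \tag{2}$$
The samples $X_k:=x(k\varepsilon)$ form a Markov chain [1, Lem. 4], whose kernel we denote by $P$.

The Gibbs measure is $\mu_\kappa\propto e^{-2\kappa\phi}dx$. The spectral gap $\lambda_\kappa$ of the limiting diffusion is the best constant in
$$\lambda_\kappa\operatorname{Var}_{\mu_\kappa}f\le\frac1{2\kappa}\int|\operatorname{grad}f|^2d\mu_\kappa. \tag{3}$$
By [5], $\lambda_\kappa=e^{-2\kappa E_\star+o(\kappa)}$ as $\kappa\to\infty$, where
$$E_\star:=\sup_{x,y}\Big(\inf_{\text{paths }\Gamma:\,x\to y}\max_\Gamma\phi-\phi(x)-\phi(y)+\phi_\star\Big).$$

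## IV. STABILITY OF THE GIBBS MEASURE

We first study general kernels that nearly preserve a Gibbs measure. Let $V\in C^\infty(\mathcal M)$, let $\mu=\rho\,dx$ be the probability measure with $\rho\propto e^{-2\kappa V}$, and write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Define
$$\gamma:=|\operatorname{grad}V|+\kappa^{-1/4}.$$
On balls of radius $O(1/\kappa)$, both $\rho$ and $\gamma$ vary by a bounded factor. We use this fact repeatedly.

Fix $r_0>0$ such that $4r_0/\kappa_0$ is less than $1$ and less than the injectivity radius. Let $0<\sigma\le r_0/\kappa$. For bounded $f$, write $[f]:=|f(x)-f(y)|$ and
$$\mathcal E_p(f):=\sigma^{-p}\iint[f]^p\,d\omega,\qquad d\omega:=\sigma^{-n}\mathbf 1_{d(x,y)<\sigma}\,\mu(dx)\,dy .$$
Let $A_rf(x)$ be the average of $f$ over $B(x,r)$, weighted by a fixed smooth bump function of $d(x,y)^2/r^2$.

**Lemma 1:** *For $\sigma\le r\le r_0/\kappa$, $p\in\{1,2\}$ and bounded $f$:*

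*(a) $\|\operatorname{grad}A_rf\|_p^p+r^{-p}\|f-A_rf\|_p^p\le C\mathcal E_p(f)$, and $\rho|\operatorname{grad}A_rf|^2\le Cr^{-n}\mathcal E_2(f)$ pointwise.*

*(b) $\kappa^2\|\gamma f\|_2^2\le C\mathcal E_2(f)+C\kappa^{3/2}\|f\|_2^2$.*

*(c) $\|f\|_2^2\le Cr^2\mathcal E_2(f)+Kr^{-n}\|f\|_1^2$, where $K=e^{C\kappa}\ge1/\min\rho$.* □

The next two lemmas decompose $\mu$ into a small number of pieces to which (1) applies.

**Lemma 2:** *Let $S\subset(0,1)^n$ and $F:S\to[0,1]^{n'}$ be semialgebraic of bounded complexity, and let $0<\delta<1/2$. There are at most $C\log^C(1/\delta)$ diffeomorphisms $\psi$ of class $C^1$ from $(0,1)^n$ onto disjoint subsets of $S$, covering $S$ up to measure $\delta$, such that:*

- *the first coordinate of $\psi(t)$ is affine in $t_1$;*
- *$|\det D\psi|$ varies by a factor of at most $2^n$;*
- *$F\circ\psi$ is $C^1$ and $|D(F\circ\psi)|\le C$.*

*Here $C$ depends only on $n$, $n'$ and the complexity.* □

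**Lemma 3:** *Fix $\delta_0>0$. There are at most $C(\delta_0)\kappa^{1/8}$ triples $(\psi_l,\eta_l,\alpha_l)$, with $\psi_l:(0,1)^n\to\mathcal M$ a $C$-Lipschitz map, $\eta_l$ a log-concave probability measure on $(0,1)^n$ and $\alpha_l>0$, such that*
$$c\,\mathbf 1_\Omega\,\mu\le\sum_l\alpha_l\,(\psi_l)_\#\eta_l\le C\mu$$
*for a set $\Omega$ whose complement has volume at most $\delta_0\kappa^{-n}$.* □

We also need the fact that a smooth function has few deep wells.

**Lemma 4:** *For each $D\ge1$ there are at most $C(1+\kappa/D)^{1/2}$ linear functionals such that every bounded $f$ in their common kernel satisfies $\|f\|_2^2\le C\kappa^C2^{D/2}\mathcal E_2(f)$. Moreover, $\operatorname{Var}_\mu f\le e^{C\kappa}\mathcal E_2(f)$ for all bounded $f$.* □

These lemmas lead to the following perturbation theorem.

**Theorem 1:** *Fix $c_0>0$. Let $Q$ be a Markov kernel such that, for some $\beta>0$:*

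*(A1) $Q(x,dy)\ge c_0\sigma^{-n}\mathbf 1_{d(x,y)<2\sigma}\,dy$.*

*(A2) $\mu Q=(1+b)\mu$, there is a vector field $J$ with $\int fb\,d\mu=\int J(f)\,d\mu$ for all smooth $f$, and*
$$|b|\le\beta\kappa\sigma\gamma,\qquad|J|\le\beta\kappa\sigma^2\gamma .$$
*There are constants $c_1,C$, depending also on $c_0$, such that if $\beta\le c_1$ and $\kappa\sigma\le c_1$, then $Q$ has a unique invariant probability measure $\nu$, and $e^{-C\beta\kappa}\mu\le\nu\le e^{C\beta\kappa}\mu$.* □

## V. THE INVARIANT MEASURE OF THE ALGORITHM

For the algorithm we set
$$h:=\varepsilon\kappa,\qquad\sigma:=\sqrt{\varepsilon/\kappa},\qquad\text{so that}\qquad\kappa\sigma=\sqrt h,\quad\varepsilon=\sigma\sqrt h .$$
The one-step map can be discontinuous in the noise, so we verify the hypotheses of Theorem 1 over two steps.

**Proposition 1:** *If $h\le c$, then $Q=P^2$ satisfies (A1) and (A2) with $V=\phi$, a constant $c_0$, and $\beta=Ch$.* □

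We can now state the main result.

**Theorem 2:** *For every $\phi\in C^\infty(\mathcal M)$ there are $h_0,c,C>0$ such that, whenever $\kappa\ge\kappa_0$ and $\varepsilon\kappa\le h_0$, the kernel $P$ has a unique invariant probability measure $\nu$, and*
$$e^{-C\varepsilon\kappa^2}\mu_\kappa\le\nu\le e^{C\varepsilon\kappa^2}\mu_\kappa. \tag{4}$$
*Moreover, for all $k\ge0$,*
$$\sup_x\|P^k(x,\cdot)-\nu\|_{\rm TV}\le\exp\big(C\kappa-c\,e^{-C\varepsilon\kappa^2}\lambda_\kappa\,k\varepsilon\big). \tag{5}$$
□

Theorem 2 gives explicit practical guarantees, as well as exact convergence under annealing.

**Proposition 2:** *(a) In the setting of Theorem 2, let $0<\delta<1$ and $k\varepsilon\ge Ce^{C\varepsilon\kappa^2}\lambda_\kappa^{-1}(\kappa+\log\delta^{-1})$. Then, from every initial state $x$,*
$$\|P^k(x,\cdot)-\mu_\kappa\|_{\rm TV}\le C\varepsilon\kappa^2+\delta, \tag{6}$$
*and, with probability at least $1-2\delta$,*
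$$\phi(X_k)-\phi_\star\le C\varepsilon\kappa+\frac C\kappa\log\frac{2+\kappa}\delta. \tag{7}$$

*(b) Let $E>E_\star$. Run (2) in stages $l=1,2,\dots$, where stage $l$ uses $\kappa=l$ and $\varepsilon=\varepsilon_l$ for $\lceil e^{2El}/\varepsilon_l\rceil$ steps. If $l\varepsilon_l\to0$, then $\phi(X_k)\to\phi_\star$ in probability.* □

Since $\kappa_0$ is arbitrary, (6) contains [1, Thm. 3]. Part (b) allows any dither period of order $o(1/\log t)$ at time $t$.

Finally, we identify the leading error on the circle. Section VII uses it to show that the terms $\varepsilon\kappa^2$ and $\varepsilon\kappa$ in (4), (6) and (7) are optimal.

**Proposition 3:** *Let $\mathcal M=\mathbb R/2\pi\mathbb Z$, $m=1$, $f_1=\partial_x$, and let $\phi$ be even. Define*
$$\chi(x):=\Big(3-\frac{\pi^2}4\Big)\int_0^x\phi'(y)^3dy,\qquad\tilde\mu\propto e^{-2\kappa(\phi+h\chi)}dx .$$
*If $h\le c$, then $|\log(d\nu/d\tilde\mu)|\le Ch\kappa(\sqrt h+\kappa^{-1/4})$.* □

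## VI. PROOFS

**Proof of Lemma 1:** The kernel of $A_r$ is $O(r^{-n})$. Its gradient in $x$ is $O(r^{-n-1})$ and has zero integral in $y$. Thus
$$|f-A_rf|(x)+r|\operatorname{grad}A_rf|(x)\le Cr^{-n}\int_{B(x,r)}|f(y)-f(x)|\,dy. \tag{8}$$
In the gradient bound, $f(x)$ may be replaced by any constant, such as the mean of $f$ on the ball. By Jensen's inequality, both parts of (a) therefore follow from
$$r^{-n-p}\iint_{d(x,y)<2r}[f]^p\,\mu(dx)\,dy\le C\mathcal E_p(f).$$
To prove this, write $f=A_\sigma f+(f-A_\sigma f)$. The first term contributes at most $C\|\operatorname{grad}A_\sigma f\|_p^p$, by integration along geodesics. The second contributes at most $Cr^{-p}\|f-A_\sigma f\|_p^p$. Both are at most $C\mathcal E_p(f)$, by (8) with $r=\sigma$.

For smooth $g$, integration by parts gives
$$\int g^2(2\kappa|\operatorname{grad}V|^2-\Delta V)\,d\mu=2\int g\langle\operatorname{grad}V,\operatorname{grad}g\rangle\,d\mu .$$
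By Young's inequality, $\kappa^2\|g\operatorname{grad}V\|_2^2\le\|\operatorname{grad}g\|_2^2+C\kappa\|g\|_2^2$. Taking $g=A_\sigma f$ and using (a) and $\kappa\sigma\le r_0$ proves (b).

Part (c) follows from (a) and $\|A_rf\|_2^2\le\|A_rf\|_\infty\|A_rf\|_1\le Cr^{-n}\|f\|_1^2/\min\rho$. ■

**Proof of Lemma 2:** We use induction on $n$, the case $n=0$ being trivial. It suffices to leave out measure $C\delta\log^C(1/\delta)$, since we can then replace $\delta$ by $c\delta^2$.

On each line in the $x_n$ direction, $F$ has boundedly many monotone pieces, so $\int|\partial_nF|\,dx_n\le C$. Discard the set where $|\partial_nF|>1/\delta$, which has measure at most $C\delta$. Split the rest according to the dyadic size of $1+|\partial_nF|$. Up to a null set, each part is a union of boundedly many open cells
$$\{x'\in S',\ \underline x(x')<x_n<\overline x(x')\}$$
on which $F,\underline x,\overline x$ are $C^1$. Remove a fraction $\delta$ from both ends of each fiber, and keep the same notation. Then
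$$G(x',t):=F\big(x',\underline x+t(\overline x-\underline x)\big)$$
is $C^1$ on a neighborhood of $S'\times[0,1]$, and $|\partial_tG|\le2\int_{\underline x}^{\overline x}(1+|\partial_nF|)\,dx_n\le C$. Discard the fibers shorter than $\delta$, and split $S'$ according to the dyadic size of $\overline x-\underline x$.

For fixed $x'$, the rows of the matrices $D_{x'}G(x',t)$, $t\in[0,1]$, form a compact set. Choose from it a basis of its span with maximal volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. Hence there are $\tau_1,\dots,\tau_{n-1}\in[0,1]$ such that
$$|D_{x'}G(x',t)z|\le C\sum_i|D_{x'}G(x',\tau_i)z|\qquad\text{for all }t,z. \tag{9}$$
By definable choice, we may take the functions $\tau_i(x')$ semialgebraic of bounded complexity.

Apply the induction hypothesis to each part of $S'$ and the map $x'\mapsto(\tau_i(x'),G(x',\tau_i(x')))_i$. For each resulting map $\psi'$, set
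$$\psi(t',t):=\big(x',\ \underline x(x')+t(\overline x(x')-\underline x(x'))\big),\qquad x'=\psi'(t').$$
The chain rule and $|\partial_tG|\le C$ give $|D_{x'}G(x',\tau_i)D\psi'|\le C$. By (9), the same bound holds with any $t$ in place of $\tau_i$, so $|D(F\circ\psi)|\le C$. Also $\det D\psi=(\overline x-\underline x)\det D\psi'$. The first coordinate of $\psi$ is affine when $n=1$, and is that of $\psi'$ when $n>1$. ■

**Proof of Lemma 3:** Cover $\mathcal M$ by finitely many coordinate cubes, and divide them into $C\kappa^{1/16}$ subcubes of side at most $\kappa^{-1/(16n)}$. Rescale one subcube to $(0,1)^n$. By Taylor's theorem, $2\kappa V=p+O(1)$ there, where $p$ is a polynomial of degree less than $16n$ and $|p|+|\nabla p|\le C\kappa$.

Let $\delta$ be a small multiple of $(2+\kappa)^{-n-1}$. By Fubini's theorem, after adding $sx_1$ to $p$ for some $s\in[0,1]$, the set $\{|\partial_1p|\le\delta\}$ has measure at most $2\delta$. Split the rest according to the sign and dyadic size of $\partial_1p$, and then into cells whose fibers in the $x_1$ direction are intervals.

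Let $\hat p:=\frac12+p/(C\kappa)$, with $C$ so large that $\hat p\in(0,1)$. On each open cell, $T(x):=(\hat p(x),x_2,\dots,x_n)$ is a diffeomorphism onto a subset of $(0,1)^n$. The absolute value of its Jacobian is at least $c\delta/\kappa$ and varies by a factor of at most $2$. Apply Lemma 2 to $F=T^{-1}$ with tolerance $c\delta^2/\kappa$.

The maps $T^{-1}\circ\psi$ are $C$-Lipschitz, their Jacobians vary by a bounded factor, and they pull $p$ back to an affine function. The pullback of $\mu$ is thus within a bounded factor of a multiple of a log-concave probability measure. Each subcube yields at most $C(\delta_0)\log^C(2+\kappa)$ maps. Their images are disjoint and miss a fraction at most $C\delta\log(1/\delta)$ of the subcube. Summing over the subcubes proves the claim. ■

**Proof of Lemma 4:** Put $\delta:=\min\{1,D/(8\kappa)\}$. Cover $\mathcal M$ by $C\delta^{-1/2}$ closed coordinate cubes of side $c\delta^{1/(2n)}$. On each, $|V-p|\le\delta/2$ for a polynomial $p$ of degree less than $2n$.

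The set of local minimizers of $p$ on the cube has boundedly many components. On each of them $p$ is constant, because it has only countably many local minimum values. Mark one point in each component. Any $x$ in the cube can be joined within $\{p\le p(x)\}$ to a minimizer of $p$ on its component of that set, and from there to a marked point $z$. Along this path, $V\le V(x)+\delta$.

Cover $\mathcal M$ by $C\kappa^n$ balls of radius $1/\kappa$. Chaining those that meet the path, we obtain a path from $x$ to $z$ of length at most $C\kappa^n$ on which $\rho\ge ce^{-D/4}\rho(x)$. For $F:=A_{r_0/\kappa}f$, the pointwise bound in Lemma 1(a) gives
$$\rho(x)|F(x)-F(z)|^2\le C\kappa^{3n}e^{D/4}\mathcal E_2(f).$$
Take as functionals the values of $F$ at the marked points. Integrating in $x$, and bounding $\|f-F\|_2$ by Lemma 1(a), proves the first claim. The second follows in the same way, using geodesics to one fixed point and $\max\rho\le e^{C\kappa}\min\rho$. ■

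**Proof of Theorem 1:** The constant $c_1$ is chosen after all the others.

*Step 1: Reduction to local averages.* Iterating (A1) shows that some power of $Q$ dominates a positive multiple of the volume, uniformly in the starting point. By Doeblin's theorem, $\nu$ exists and is unique. Moreover,
$$\bar u(y):=\nu(B(y,\sigma))/\mu(B(y,\sigma))$$
is bounded above and away from zero.

Write $Q=Q_0+R$, with $Q_0(x,dy):=c_0\sigma^{-n}\mathbf 1_{d(x,y)<\sigma}dy$. Then $\mu Q_0=\alpha\mu$ and $\nu Q_0=\alpha\bar u\mu$ for a function $\alpha$ with $c\le\alpha\le C$. We have $R1\le1-c$, and $\mu R=(1+b-\alpha)\mu\le(1-c)\mu$ because $|b|\le C\beta$. Hence $\nu=\sum_{j\ge0}\nu Q_0R^j$ has a bounded density $u$ with respect to $\mu$.

If $u_-$ and $u_+$ are the essential infimum and supremum of $u$, invariance gives
$$\alpha\bar u+(1+b-\alpha)u_-\le u\le\alpha\bar u+(1+b-\alpha)u_+ .$$
It follows that $\inf\bar u\le(1+C\beta)u_-$ and $\sup\bar u\ge(1-C\beta)u_+$. In particular, $v:=\log u$ has a bounded version. Since $u_-\le1\le u_+$, it suffices to show that $\log\bar u$ has oscillation at most $C\beta\kappa$.

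*Step 2: Energy of truncations.* Let $C_1\beta\kappa\sigma\le\ell\le1$, with $C_1$ large. For $t\in\mathbb R$, put
$$w:=\ell^{-1}\min\{(v-t)_+,\ell\},\qquad S:=\{t<v<t+\ell\}.$$
We claim that
$$\mathcal E_2(w)\le C\Big(\frac{\beta\kappa}\ell\Big)^2\int_S\gamma^2d\mu,\qquad\mathcal E_1(w)\le C\sqrt{\mathcal E_2(w)\mu(S)}+\sigma\mathcal E_2(w). \tag{10}$$
For $A=\{v>s\}$, the identities $\nu Q=\nu$ and $\mu Q=(1+b)\mu$ give
$$\iint(e^{v(x)-s}-1)\big(\mathbf 1_A(x)-\mathbf 1_A(y)\big)\mu(dx)Q(x,dy)=\int_Ab\,d\mu .$$
The integrand is nonnegative. By (A1) and symmetrization in $x,y$, the left side is at least $c\iint\min\{1,[v]\}\,[\mathbf 1_A]\,d\omega$. Average over $s\in(t,t+\ell)$ and use $\min\{1,[v]\}\ge\ell[w]$. This yields
$$c\ell\iint[w]^2d\omega\le\int(w-A_\sigma w)b\,d\mu+\int J(A_\sigma w)\,d\mu\le C\beta\kappa\sigma\iint\gamma(x)[w]\,d\omega,$$
where we used (A2) and (8).

If neither $x$ nor $y$ is in $S$, then $[w]\in\{0,1\}$. For large $C_1$, the contribution of these pairs is absorbed by the left side. Young's inequality on the remaining pairs gives the first bound in (10). The same splitting and the Cauchy–Schwarz inequality give the second.

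*Step 3: Level bands.* Let $\tau:=L\beta$, where the large constant $L$ is fixed in Step 4. For $j\in\mathbb Z$, let $w_j$ be the truncation with $t=j\tau$ and $\ell=\tau$, and set
$$S_j:=\{j\tau\le v<(j+1)\tau\},\qquad a_j:=\kappa^2\int_{S_j}\gamma^2d\mu .$$
Then
$$\kappa^{3/2}\mu(S_j)\le a_j\le C\kappa^2\mu(S_j),\qquad\mathcal E_2(w_j)\le CL^{-2}a_j. \tag{11}$$
Put $m_*:=(r_0/\kappa)^n/(2K)\ge e^{-C\kappa}$. Let $\mathcal J$ be the finite interval of integers $j$ for which both $\mu(v\le j\tau)$ and $\mu(v\ge(j+1)\tau)$ exceed $m_*$.

For $j\in\mathcal J$ we have $\operatorname{Var}_\mu w_j\ge m_*^2$, so $a_j\ge e^{-C\kappa}$ by Lemma 4. Therefore the numbers $z_j:=\log_2a_j$, $j\in\mathcal J$, lie in an interval of length $C\kappa$.

Call $j\in\mathcal J$ *flat* if $a_{j+i}\le2^{|i|}a_j$ for all $|i|\le2$. In the next two steps we prove $|\mathcal J|\le C\kappa$.

*Step 4: There are at most $C\kappa^{7/8}\log(2+\kappa)$ flat indices.* Let $j$ be flat, and let $q>0$ be the $\mu$-measure of $S_{j-1}\cup S_j\cup S_{j+1}$. Lemma 1(b), applied to $w_{j-1}-w_{j+1}$, gives $a_j\le CL^{-2}a_j+C\kappa^{3/2}q$. Fix $L$ so that the first term is at most $a_j/2$. Then $a_{j\pm2}\le C\kappa^{3/2}q$. By (10) and (11),
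$$\mathcal E_1(w_{j\pm2})\le C\kappa^{3/4}q. \tag{12}$$

Let $r:=c_2/\kappa$, $F_j:=A_rw_{j-2}$ and $G_j:=A_rw_{j+2}$. On the three bands, $w_{j-2}=1$ and $w_{j+2}=0$. For small $c_2$, Lemma 1(a), (12) and Markov's inequality give
$$\mu(F_j\ge0.9,\ G_j\le0.1)\ge q/2.$$
Both functions are $C/r$-Lipschitz. Hence $W_j:=\{F_j>2/3,\ G_j<1/3\}$ contains a ball of radius $c_3/\kappa$ around every point of this set. Choose $\delta_0$ in Lemma 3 so that $\Omega$ fills at least half the volume of every ball of that radius. By Fubini's theorem, $\mu(W_j\cap\Omega)\ge cq$.

Lemma 3, Lemma 1(a) and (12) now give
$$\sum_l\alpha_l\int\big(|\nabla(F_j\circ\psi_l)|+|\nabla(G_j\circ\psi_l)|\big)d\eta_l\le C\kappa^{3/4}\sum_l\alpha_l\,\eta_l(\psi_l^{-1}W_j).$$
So the same inequality holds for a single $l$ with $\eta_l(\psi_l^{-1}W_j)>0$. Assign $j$ to this $l$. For $s\in(1/3,2/3)$, put
$$x_j:=\eta_l(F_j\circ\psi_l>s),\qquad y_j:=\eta_l(G_j\circ\psi_l>s).$$
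Then $x_j-y_j\ge\eta_l(\psi_l^{-1}W_j)>0$. By (1) and Markov's inequality, at least half of these $s$ satisfy
$$H(x_j)+H(y_j)\le\Lambda(x_j-y_j),\qquad\Lambda:=2+C\kappa^{3/4}. \tag{13}$$

Fix $l$, $s$ and the residue of $j$ modulo $4$. Since $w_j$ decreases in $j$, the intervals $(y_j,x_j)$ are disjoint. If $x_j\le1/2$ and (13) holds, then $\log2\le\log(1/x_j)\le\Lambda$ and
$$\log\frac1{y_j}\ge\log\frac1{x_j}+\frac{x_j-y_j}{x_j}\ge\Big(1+\frac1\Lambda\Big)\log\frac1{x_j}.$$
There are thus at most $C\Lambda\log\Lambda$ such intervals. The case $y_j\ge1/2$ is symmetric, and at most one interval contains $1/2$. Integrating in $s$ shows that at most $C\Lambda\log\Lambda$ indices are assigned to each $l$. There are at most $C\kappa^{1/8}$ values of $l$, which proves the claim.

*Step 5: The remaining indices.* A *run* is a maximal interval $I$ of non-flat indices in $\mathcal J$. From a non-flat $j$ one can move to some $j+i$ with $|i|\le2$ and $a_{j+i}>2^{|i|}a_j$. Start at the middle of $I$ and make such moves. They cannot cycle, so they eventually leave $I$. Hence
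$$|I|\le2\operatorname{osc}_Iz+4. \tag{14}$$

For $y\ge\min z$, call a maximal interval of $\{j\in\mathcal J:z_j>y\}$ a *$y$-component*. Its *peak* is its leftmost maximizer of $z$. The levels $y$ at which a given index $p$ is a peak form a possibly empty interval with right endpoint $z_p$. Let $\Pi_p\le C\kappa$ be its length. We claim that, for a large enough constant $C_2$,
$$\#\{p:\Pi_p>D\}\le C(1+\kappa/D)^{1/2}\qquad\text{for }D\ge D_0:=C_2\log(2+\kappa). \tag{15}$$

For each such $p$, consider its $(z_p-D)$-component. Two of these neither meet nor are adjacent. Otherwise, the one with the lower peak value would contain the other, which forces equal peak values, equal components and equal peaks. Discard the at most two components that contain an endpoint of $\mathcal J$.

For a remaining component $[j_1,j_2]$ with peak $p$, put $g_p:=w_{j_1-1}-w_{j_2+1}$. Then $g_p=1$ on $S_p$, and $g_p=0$ on $S_{p'}$ for the other peaks $p'$. By (11),
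$$\mathcal E_2(g_p)\le C2^{-D}a_p\le C\kappa^22^{-D}\mu(S_p).$$
Let $N$ be the number of functionals in Lemma 4. If $N+1$ components remained, some nontrivial combination $f=\sum t_pg_p$ of $N+1$ of these functions would lie in the common kernel. We would get
$$\sum t_p^2\mu(S_p)\le\|f\|_2^2\le C\kappa^C(N+1)2^{-D/2}\sum t_p^2\mu(S_p),$$
which is false for $D\ge D_0$. This proves (15).

Now suppose $\min_Iz\le y<\max_Iz-D_0$ for a run $I$. Then some $y$-component, with peak value above $y+D_0$, meets $I$ without containing it. An interval can do this for at most two runs. Integrating in $y$ and using (15),
$$\sum_I(\operatorname{osc}_Iz-D_0)_+\le2\sum_p(\Pi_p-D_0)_+\le C\int_0^{C\kappa}(1+\kappa/D)^{1/2}dD\le C\kappa .$$
The number of runs exceeds the number of flat indices by at most one. By (14) and Step 4,
$$|\mathcal J|\le C\kappa+C\kappa^{7/8}\log^2(2+\kappa)\le C\kappa .$$

*Step 6: The tails.* Let $t_+:=\inf\{t:\mu(v>t)\le m_*\}$ and $t_-:=\sup\{t:\mu(v<t)\le m_*\}$. Every band strictly between these levels has its index in $\mathcal J$, so $t_+-t_-\le C\beta\kappa$.

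Put $s_i:=\max\{\sigma,2^{-i}r_0/\kappa\}$, $t_0:=t_+$ and $t_{i+1}:=t_i+C_3\beta\kappa s_i$. We show by induction that $\mu(v>t_i)\le2^{-ni}m_*$. Let $w$ be the truncation between $t_i$ and $t_{i+1}$. Since $\|w\|_1^2\le\mu(v>t_i)\|w\|_2^2$, the last term in Lemma 1(c), with $r=s_i$, is at most $\|w\|_2^2/2$. By (10),
$$\mu(v>t_{i+1})\le\|w\|_2^2\le Cs_i^2\mathcal E_2(w)\le CC_3^{-2}\mu(v>t_i).$$
A large $C_3\ge C_1$ closes the induction.

At the first $i$ with $s_i=\sigma$, we have $t_i\le t_++C\beta$ and $2^{-ni}m_*\le\sigma^n/K$. Each later increment of $t_i$ is at most $C\beta$. Thus, for every $y\in\mathcal M$ and integer $k\ge0$,
$$\mu\big(v>t_++C\beta(k+1)\big)\le C2^{-k}\mu(B(y,\sigma)).$$
As $\beta$ is small, summing over $k$ gives $\bar u\le e^{t_++C\beta}$. The same tail bound holds for $-v$, and Jensen's inequality gives $\bar u\ge e^{t_--C\beta}$. By Step 1, the proof is complete. ■

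**Proof of Proposition 1:** Index the noise of two steps by $\ell=(k,i,j)$, $k\in\{0,1\}$, and put $g_\ell:=g_{ij}$. Let $U_\ell(s)$ equal $U_{kij}(s-k)$ on $[k,k+1]$, $0$ before, and $1$ after. For $|\theta|\le1$, let $\Psi_\theta$ be the time-$2$ flow map of
$$y'=\theta^2\sigma^2f_0(y)+\theta\sigma\sum_\ell\xi_\ell U_\ell'(s)g_\ell(y).$$
Then $Q(x,\cdot)$ is the law of $\Psi_1(x)$.

Fix the choice of profiles, and regard $\theta^2\sigma^2$ and $\theta\sqrt\varepsilon\,\xi$ as parameters. Since $|U_\ell'|\le C\sqrt\kappa$, Grönwall's inequality bounds the derivatives of the flow and of its inverse, in these parameters and in $x$, by $Ce^{C\sqrt\varepsilon|\xi|}$. We need only derivatives of order at most six.

*Verification of (A1).* Let $L:\mathbb R^{2m}\to T_x\mathcal M$ have columns $g_{ij}(x)$, so that $LL^\top=I$. Restrict the noise vectors of the two steps to the form
$$5\cdot\mathbf 1+L^\top z+\zeta\qquad\text{and}\qquad-5\cdot\mathbf 1+\zeta',$$
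where $|z|<3$, $\zeta\in\ker L$, $|\zeta|<1$ and $|\zeta'|<1/2$. On this set all signs are fixed, and the Gaussian density is bounded below. By Taylor's theorem,
$$\sigma^{-1}\exp_x^{-1}\Psi_1(x)=z+L\zeta'+O(\sqrt h)$$
in the $C^1$ norm with respect to $z$. For small $h$, this map of $z$ is a diffeomorphism with bounded Jacobian, and its image contains the ball of radius $2$. Changing variables and integrating over $\zeta,\zeta'$ gives (A1).

*The flux.* Put $x_\theta:=\Psi_\theta^{-1}(y)$, $Z_\theta(y):=(\partial_\theta\Psi_\theta)(x_\theta)$ and
$$S_\theta(y):=2\kappa\big(\phi(y)-\phi(x_\theta)\big)+\log\operatorname{Jac}\Psi_\theta^{-1}(y).$$
Then $(\Psi_\theta)_\#\mu=e^{S_\theta}\mu$. Differentiating $\int f\circ\Psi_\theta\,d\mu$ in $\theta$ gives the identities in (A2), with
$$b=\mathbb Ee^{S_1}-1,\qquad J=\int_0^1j(\theta)\,d\theta,\qquad j(\theta):=\mathbb E[Z_\theta e^{S_\theta}].$$

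Write $X\preceq a$ if $|X|\le Ca(1+|\xi|)^Ce^{C\sqrt h|\xi|^2}$ uniformly in $\theta$. For small $h$ this implies $\mathbb E|X|\le Ca$, which also justifies differentiating under the expectations.

We have $Z_0=\sigma G$, where $G:=\sum_\ell\xi_\ell g_\ell$. Moreover, $d(x_\theta,y)\le C\sigma|\xi|+C\varepsilon(1+|\xi|^2)$. This follows from Taylor's theorem if $\sqrt\varepsilon|\xi|\le1$, and from compactness otherwise. Together with Liouville's formula, it gives $|S_\theta|\le C\sqrt h(1+|\xi|^2)$, so $e^{S_\theta}\preceq1$.

Each derivative in $\theta$ contributes a factor $\sqrt\varepsilon$. Hence $\partial_\theta^kZ\preceq\varepsilon^{(k+1)/2}$, while $Z$ and $\partial_\theta x_\theta$ are $\preceq\sigma+\varepsilon\le2\sigma$. Also $\operatorname{grad}\phi(x_\theta)\preceq\gamma(y)$. Therefore $\partial_\theta S\preceq\kappa\sigma\gamma+\sqrt\varepsilon$, $\partial_\theta^2S\preceq\kappa\varepsilon\gamma+\varepsilon$, and $\partial_\theta^kS\preceq\kappa\varepsilon^{k/2}$. In terms of $h$,
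$$\begin{aligned}\partial_\theta^kZ&\preceq\sigma h^{k/2}&&(k=0,1),&\quad\partial_\theta^kZ&\preceq\sigma h^{k/2}\kappa^{-1/2}&&(k=2,3,4),\\ \partial_\theta^kS&\preceq h^{k/2}\gamma&&(k=1,2),&\partial_\theta^kS&\preceq h^{k/2}\kappa^{-1/2}&&(k=3,4).\end{aligned} \tag{16}$$
Since $\kappa^{-1/2}\le C\gamma\le C$, it follows that
$$\partial_\theta^4e^S\preceq h^2\gamma,\qquad\partial_\theta^k(Ze^S)\preceq\sigma h^{k/2}\gamma\quad(k=3,4).$$

*Cancellation of the lower orders.* The change $\xi\to-\xi$ preserves the profiles and amounts to $\theta\to-\theta$. So $j$ is odd and $\mathbb Ee^{S_\theta}$ is even. Iterating the integral form of the ODE gives
$$f\circ\Psi_\theta=f+\theta\sigma G(f)+\theta^2\big(\tfrac12\sigma^2G(G(f))+B(f)\big)+O(\theta^3),$$
where
$$B:=2\sigma^2f_0+\sigma^2\sum_{\ell<\ell'}\xi_\ell\xi_{\ell'}\Big(\int U_\ell\,dU_{\ell'}-\frac12\Big)[g_\ell,g_{\ell'}]. \tag{17}$$
In particular, $\partial_\theta Z|_{\theta=0}=2B$.

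Terms of (17) involving different pairs $(k,i)$ have mean zero, as one sees by reversing both signs in one pair. Within a pair,
$$\int_0^1U^1dU^2-\frac12=\pi a_\kappa^2-a_\kappa=\frac{\pi\kappa}2,\qquad[g_{i1},g_{i2}]=-f_i(\phi)f_i .$$
By the swapping rule, the pair contributes $-\varepsilon\frac\pi2|\xi_{ki1}\xi_{ki2}|f_i(\phi)f_i$. Since $\mathbb E|\xi_{ki1}\xi_{ki2}|=2/\pi$, we get $\mathbb EB=2\sigma^2f_0-2\varepsilon\operatorname{grad}\phi$.

Next, $\partial_\theta S|_{\theta=0}=2\kappa\sigma G(\phi)-\sigma\operatorname{div}G$, which gives
$$\mathbb E\big[Z_0\,\partial_\theta S|_{\theta=0}\big]=4\varepsilon\operatorname{grad}\phi-2\sigma^2\sum_i(\operatorname{div}f_i)f_i .$$
Adding the two contributions,
$$j'(0)=-2\sigma^2\sum_i\big(\nabla_{f_i}f_i+(\operatorname{div}f_i)f_i\big)=-2\sigma^2\operatorname{div}\sum_if_i\otimes f_i=0,$$
because the co-metric is parallel. The continuity equation $\rho\,\partial_\theta e^S=-\operatorname{div}(\rho Ze^S)$ then shows that $\partial_\theta^2\mathbb Ee^S$ also vanishes at $\theta=0$. Taylor's theorem now yields
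$$|b|\le Ch^2\gamma,\qquad J=\frac{j'''(0)}{24}+O(\sigma h^2\gamma),\qquad|J|\le C\sigma h^{3/2}\gamma. \tag{18}$$
Since $\kappa\sigma=\sqrt h$, this proves (A2) with $\beta=Ch$. ■

**Proof of Theorem 2:** By Proposition 1 and Theorem 1, $Q=P^2$ has a unique invariant probability measure $\nu$, which satisfies (4). Since $\nu P$ is also $Q$-invariant, $\nu P=\nu$. Any $P$-invariant measure is $Q$-invariant, so it equals $\nu$.

To prove (5), put $\Lambda:=e^{Ch\kappa}$, the factor in (4). Testing (3) on a mean-zero combination of two disjoint bumps of radius $c/\kappa$ gives $\lambda_\kappa\le C\kappa$. In particular, $\varepsilon\lambda_\kappa\le Ch$.

Let $f$ be a bounded probability density relative to $\nu$, and let $\hat f$ be the density of $(f\nu)Q$. Put $Y:=\int f^2d\nu$ and $\hat Y:=\int\hat f^2d\nu$. Then
$$Y-\hat Y=\iint\big(f(x)-\hat f(y)\big)^2\nu(dx)Q(x,dy)\ge c\Lambda^{-1}\sigma^2\mathcal E_2(f).$$
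For the inequality, when $d(x,x')<\sigma$, compare both $f(x)$ and $f(x')$ with $\hat f(y)$, average over $y\in B(x,\sigma)$, and use (A1).

By (3) applied to $A_\sigma f$ and Lemma 1(a), we have $Y-1\le C\Lambda(\kappa\lambda_\kappa)^{-1}\mathcal E_2(f)$. Using also Lemma 1(c), we obtain, for $\sigma\le r\le r_0/\kappa$,
$$Y-\hat Y\ge\vartheta\varepsilon\lambda_\kappa(Y-1),\qquad Y-\hat Y\ge\vartheta\frac{\sigma^2}{r^2}\big(Y-K'r^{-n}\big), \tag{19}$$
where $\vartheta:=c\Lambda^{-2}$ and $K':=e^{C\kappa}$.

Start from the uniform law on a ball of radius $\sigma$. After enlarging $K'$, we have $Y\le K'\sigma^{-n}$. By the second inequality in (19), passing from $Y\le2K'r^{-n}$ to $Y\le2K'(2r)^{-n}$ takes at most $Cr^2/(\vartheta\sigma^2)$ steps. Summing over dyadic $r$ up to order $1/\kappa$, we reach $Y\le e^{C\kappa}$ within $k_1\le C/(\vartheta h)$ steps.

Note that $\vartheta\varepsilon\lambda_\kappa k_1\le C$, and that the total variation distance to $\nu$ is at most $\sqrt{Y-1}$. By the first inequality in (19), after $k$ steps this distance is at most $e^{C\kappa-\vartheta\varepsilon\lambda_\kappa k/2}$.

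Finally, by (A1), each step of $Q$ can be realized as a uniform draw from the ball of radius $\sigma$ around the current state with a fixed probability $p>0$. Conditioning on the first such draw,
$$\|Q^k(x,\cdot)-\nu\|_{\rm TV}\le(1-p)^k+\sum_{i=1}^kp(1-p)^{i-1}e^{C\kappa-\vartheta\varepsilon\lambda_\kappa(k-i)/2}.$$
Since $\varepsilon\lambda_\kappa\le Ch_0$ is small compared with $p$, this proves (5) for even times. Odd times follow because $P$ contracts total variation. ■

**Proof of Proposition 2:** By (4), $\|\nu-\mu_\kappa\|_{\rm TV}\le1-e^{-C\varepsilon\kappa^2}\le C\varepsilon\kappa^2$. Together with (5), this gives (6). On a ball of radius $c\kappa^{-1/2}$ around a minimizer, $\phi\le\phi_\star+C/\kappa$. Hence (4) also gives
$$\nu(\phi\ge\phi_\star+s)\le C\kappa^{n/2}e^{-2\kappa s+C\varepsilon\kappa^2}, \tag{20}$$
and (7) follows.

For (b), let $\nu_l$ be the invariant measure of stage $l$, for large $l$. By (5), the law at the end of that stage is within $\exp(Cl-e^{2(E-E_\star)l-o(l)})=o(1)$ of $\nu_l$ in total variation. By (4) and $\mu_l\le C\mu_{l+1}$, we have $\nu_l\le e^{o(l)}\nu_{l+1}$. The kernel of stage $l+1$ preserves this domination. Throughout that stage, (20) therefore gives
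$$\mathbb P\{\phi(X_k)\ge\phi_\star+s\}\le o(1)+e^{-2ls+o(l)},$$
which tends to zero for every $s>0$. ■

**Proof of Proposition 3:** The function $\chi$ is even and periodic, since $\phi'^3$ is odd. We use the notation of the proof of Proposition 1, and treat vector fields as scalars. Then $G=G_0+G_1$ and, by (17), $B+\varepsilon Y\phi'\preceq\sigma^2$, where
$$G_k:=\xi_{k11}\cos\phi-\xi_{k12}\sin\phi,\qquad Y_k:=\tfrac\pi2|\xi_{k11}\xi_{k12}|,\qquad Y:=Y_0+Y_1 .$$
At $\theta=0$ we also have $\partial_\theta^2x_\theta+2B\preceq\sigma^2$. Hence, at $\theta=0$,
$$\partial_\theta S-2\sqrt h\,G\phi'\preceq\sigma,\qquad\partial_\theta^2S+4hY\phi'^2\preceq\varepsilon .$$
Put $a:=2\theta\sqrt h\,\phi'$. By these estimates and (16), replacing $Z$ by $\sigma(G-aY)$ and $S$ by $aG-a^2Y/2$ changes $j'''(0)$ by $O(\sigma h^{3/2}\kappa^{-1/2})$. After the replacement, $j$ becomes $\sigma\partial_a\mathbb Ee^{aG-a^2Y/2}$.

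The relevant moments are $\mathbb EG_k^2=\mathbb EY_k=1$, $\mathbb EG_k^4=3$, $\mathbb E[G_k^2Y_k]=2$ and $\mathbb EY_k^2=\pi^2/4$. By independence of the two steps,
$$\mathbb Ee^{aG-a^2Y/2}=1+2\Big(\frac3{24}-\frac24+\frac{\pi^2}{32}\Big)a^4+O(a^6)=1+\frac{\pi^2-12}{16}a^4+O(a^6).$$
Substituting in (18),
$$J=-2\sigma h^{3/2}\chi'+O\big(\sigma h^{3/2}\kappa^{-1/2}+\sigma h^2\gamma\big). \tag{21}$$

Now take $V=\phi+h\chi$ as the reference potential. This changes $\gamma$ by a bounded factor. It adds to $S_\theta$ the term $T:=2h\kappa(\chi(y)-\chi(x_\theta))$, which satisfies $|T|\le C\sqrt h(1+|\xi|^2)$. Since $|\chi'|\le C\gamma$, Taylor's theorem gives $T-2\theta h^{3/2}G\chi'\preceq h^2\gamma$, and so
$$e^{S+T}-e^S-2\theta h^{3/2}G\chi'\preceq h^2\gamma .$$
We have $Z-\sigma G\preceq\sigma\sqrt h$, $\mathbb EG=0$ and $\mathbb EG^2=2$. Thus the new defect is $O(h^2\gamma)$, and the new flux is $J+2\sigma h^{3/2}\chi'+O(\sigma h^2\gamma)$. By (21), (A2) holds for $\tilde\mu$ with $\beta=Ch(\sqrt h+\kappa^{-1/4})$. Theorem 1 completes the proof. ■

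## VII. EXAMPLE

In the setting of Proposition 3, let $\phi_0(x):=(2+\cos x)\sin^2x$. Its global minimizers are $0$ and $\pi$, and both are nondegenerate. Substituting $s=\cos x$ gives
$$\int_0^\pi\phi_0'^3\,dx=-\int_{-1}^1(1-s^2)(1-4s-3s^2)^3ds=\frac{352}{105}.$$
Thus $\chi(0)=0$ and $\chi_\star:=\chi(\pi)>0$. Choose short closed arcs $I_0$ and $I_1$, centered at $0$ and $\pi$, such that $\phi_0''>0$ on both, $\chi<\chi_\star/4$ on $I_0$, and $\chi>3\chi_\star/4$ on $I_1$.

*Sampling.* Take $\phi=\phi_0$, with $h$ small and $\kappa$ large. Put $p_i:=\mu_\kappa(I_i)$ and $u_i:=\nu(I_i)/p_i$. By Laplace's method, $p_i\ge c$. By Proposition 3, $u_1\le e^{-\chi_\star h\kappa/2}u_0$. By (4), the mass of $|\nu-\mu_\kappa|$ outside the arcs is at most
$$R:=C(e^{Ch\kappa}-1)e^{-c\kappa}.$$
As $\kappa\to\infty$, this is $o(\min\{1,h\kappa\})$, uniformly for small $h$.

From $p_0u_0+p_1u_1\ge p_0+p_1-R$, we get $u_0-1\ge p_1(1-e^{-\chi_\star h\kappa/2})-R$. Testing against a fixed Lipschitz function equal to $1$ on $I_0$ and $0$ on $I_1$ gives
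$$d_{\rm BL}(\nu,\mu_\kappa)\ge c\min\{1,\varepsilon\kappa^2\}.$$
So the order $\varepsilon\kappa^2$ in (4) and (6) is optimal, even in the weaker distance used in [1].

*Optimization.* Fix a small $h>0$ and take $\phi=\phi_0+\frac14\chi_\star h\cos x$. These objectives are uniformly bounded in every $C^k$ norm, and each has $\pi$ as its only global minimizer. However, the corrected potential $V$ of Proposition 3 satisfies
$$V(\pi)-V(0)=\tfrac12\chi_\star h+O(h^2).$$
Both $V$ and $\phi$ are convex on each arc and symmetric about its center, and $V\ge c$ outside the arcs. Hence $V\ge V(0)+\chi_\star h/3$ outside $I_0$.

Let $\kappa\to\infty$ with $\varepsilon=h/\kappa$. Proposition 3 gives
$$\nu(\mathcal M\setminus I_0)\le C\sqrt\kappa\,\exp\Big(-h\kappa\big(\tfrac23\chi_\star-C\sqrt h-C\kappa^{-1/4}\big)\Big)\longrightarrow0 .$$
The algorithm thus settles in the wrong well, where $\phi-\phi_\star\ge\chi_\star\varepsilon\kappa/2$. So the term $\varepsilon\kappa$ in (7) is optimal over bounded families of objectives.

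## VIII. CONCLUSIONS

For every smooth objective, the invariant measure of the SLBA algorithm is the Gibbs measure of a potential within $O(\varepsilon\kappa)$ of the true one. Energy barriers slow the approach to equilibrium, but they do not force an exponentially small dither period. In the worst case, the sharp conditions are $\varepsilon\kappa^2\to0$ for sampling and $\varepsilon\kappa\to0$ for optimization. We have not tracked how the constants depend on the dimension, nor sought the least smoothness under which the bounds hold.
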